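\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}{\check x}
\newcommand{\hx}{\hat x}
\newcommand{\rx}{\mathring x}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{defi}{Definition}[section]

\begin{document}

\title{Structure Preserving Integration of Composite Piecewise Differentiable Systems to Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized trapezoidal rule analyzed by Griewank, Hasenfelder, Radons and Streubel has local error $\mathcal O(h^3)$ for right hand sides composed of smooth functions and absolute values. We embed it as the case $p=2$ in a family of symmetric one-step rules. If the smooth constituents have Lipschitz derivatives of order $p-1$, the $p$-th rule is given by a contraction for small $h$ and has local error $\mathcal O(h^{p+1})$, however the trajectory meets the kinks. After a correction that uses values of the Hamiltonian, it conserves the energy of every Hamiltonian system in this class. For piecewise polynomial Hamiltonian vector fields we also construct symplectic rules of every order. Finally, an explicit variant attains the same local error for the discontinuous systems $\dot x\in F(x)-M(x)\partial\psi(x)$, where $F$ and $M$ are as above, $M$ is symmetric positive definite and $\psi$ is convex and polyhedral. No nondegeneracy of the solution is assumed. Every iteration has bounded cost in exact arithmetic, if finding the roots of a polynomial of bounded degree counts as one operation.
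\end{abstract}

\noindent{\bf Keywords} Algorithmic Differentiation, Nonsmooth, Trapezoidal Rule, High Order, Energy Preservation, Symplectic Integration, Differential Inclusion

\section{Introduction}

Models of contacts, diodes and saturating devices are often evaluated by programs that combine smooth operations with $\mathrm{abs}$, $\min$ and $\max$. They lead to initial value problems
\begin{equation}\label{ivp}
\dot x(t)=F(x(t)),\qquad x(0)=\cx,
\end{equation}
in which $F$ is locally Lipschitz continuous but has kinks. Griewank \cite{Gri13} proposed to integrate a piecewise linearization of $F$ along the chord of each step. The main theorem of \cite{GHRS17} states that the resulting trapezoidal rule is defined by a contraction and has local error $\mathcal O(h^3)$. The rule is symmetric and conserves energy if $F$ is a piecewise linear Hamiltonian field. Extrapolation gives global order three on trajectories with finitely many kinks, but destroys both properties. The authors ask whether these can be restored, and they name discontinuous right hand sides as a further goal.

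High order by itself is known. Streubel, Tischendorf and Griewank \cite{STG20} developed piecewise polynomial Taylor expansions of such programs and derived higher order integrators from them. Event driven methods reach any order, also for discontinuous systems, under hypotheses on the solution. Mannshardt's scheme \cite{Man78} and its conservative version \cite{HWW21} require transversal crossings. Stewart's method \cite{Ste90} and its development in \cite{NSAD22} admit sliding, but their analysis assumes nondegenerate switches. For the different problem of potentials with jumps, Tao and Jin \cite{TJ21} give reversible methods of any order and symplectic methods of orders one and three, the latter for a single linear interface.

The difficulty in preserving structure is that switching times are not Lipschitz, or even continuous, functions of the data near a tangency. An implicit rule that cuts the step at those times need not be a contraction. We work instead with piecewise polynomial \emph{functions}, which depend on the data in a Lipschitz manner even when their breakpoints do not. For every $p\ge2$ and smooth constituents of class $C^{p-1,1}$ this gives the following.
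\begin{itemize}
\item There is a symmetric rule with local error $\mathcal O(h^{p+1})$ which is the rule of \cite{GHRS17} for $p=2$ (Theorem \ref{main}, Proposition \ref{sym}).
\item With a correction that evaluates the Hamiltonian, it conserves energy exactly. The correction vanishes for piecewise polynomial fields if $p\ge3$ (Theorem \ref{energy}).
\item For piecewise polynomial Hamiltonian fields there is a symmetric symplectic rule with the same local error (Theorem \ref{sympl}).
\item An explicit rule has this local error for $\dot x\in F(x)-M(x)\partial\psi(x)$, with $M$ symmetric positive definite and $\psi$ convex and polyhedral (Theorem \ref{disc}).
\end{itemize}
None of these statements restricts the way in which the solution meets the switching surfaces. To our knowledge, high order has not been combined before with any of the last three properties without such a restriction.

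Several ingredients are borrowed. Replacing the smooth operations of a program by polynomials while keeping the absolute values is the idea of \cite{Gri13,GSL18,STG20}. Conserving energy by projecting the vector field onto a function space goes back to \cite{QM08,Hai10,LW16}. Our energy correction is modeled on the discrete gradient of \cite{Gon96}, and generating functions are classical \cite{HLW06}. Our contributions are a regularized projection onto a space that moves with the solution, a generating function with uniformly Lipschitz gradient, and the iteration for discontinuous systems.

\subsection*{Content and Structure}
Section 2 describes the model of the right hand side. The rule of order $p$ is defined and analyzed in Section 3. Section 4 treats its geometric properties and the symplectic rule, and Section 5 treats discontinuous systems. The examples of Section 6 show the role of the hypotheses. Section 7 lists what remains open.

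\section{Piecewise Polynomial Model}

Throughout, $p\ge2$ is an integer, $D\subset\R^n$ is open, $|\cdot|$ is the Euclidean norm, and $B_\rho(x)$ is a closed ball.

\begin{defi}
A function $F:D\to\R^m$ is {\bf of class $p$} if its components occur in a finite sequence $v_1,\dots,v_l$ of functions on $D$, the {\bf evaluation procedure}, of the following kind. The first $n$ are the coordinates. Each later $v_i$ is an affine function of earlier ones, or $|v_j|$, or $\varphi_i(v_j)$, where $j<i$ and $\varphi_i$ has a locally Lipschitz derivative of order $p-1$ on an open set containing $v_j(D)$.

We call $F$ {\bf piecewise linear} if no $\varphi_i$ occurs, and {\bf piecewise polynomial} if every $\varphi_i$ is the square.
\end{defi}

Products are expressed by $4uv=(u+v)^2-(u-v)^2$, and quotients by reciprocals. Class $2$ is the class of composite piecewise differentiable functions of \cite{GHRS17}.

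Fix a ball $\B=B_{3\rho}(x_0)\subset D$. Each $v_j(\B)$ is a compact interval. For $a,b\in\B$ let $\pi_i$ be the polynomial of degree at most $p-1$ that interpolates $\varphi_i$ at the nodes
\[
\xi_k=v_j(a)+\tfrac{k}{p-1}\bigl(v_j(b)-v_j(a)\bigr),\qquad k=0,\dots,p-1 .
\]
If the nodes coincide, $\pi_i$ is the Taylor polynomial. The {\bf model} $\lozenge_a^bF$ is obtained by running the procedure with $\pi_i$ in place of $\varphi_i$. It is symmetric in $a$ and $b$, and for $p=2$ it is the secant linearization of \cite{GHRS17}. It equals $F$ if $F$ is piecewise linear, or if $F$ is piecewise polynomial and $p\ge3$.

The letter $c$ denotes constants that depend on $p$, $\B$ and the data of the differential equation, but not on the step size or the initial value. A piecewise polynomial function of time has {\bf bounded format} if its degree and its number of pieces are at most such a constant. An {\bf operation} is an arithmetic operation, a comparison, an evaluation of some $\varphi_i^{(k)}$ with $k<p$, or the determination of the real roots of a univariate polynomial of bounded degree.

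\begin{lemma}\label{model}
Let $F$ be of class $p$.
\begin{enumerate}
\item[(i)] The map $(a,b,x)\mapsto\lozenge_a^bF(x)$ is Lipschitz continuous on $\B^3$.
\item[(ii)] On $\B^3$ we have $|\lozenge_a^bF(x)-F(x)|\le c\,(\operatorname{diam}\{a,b,x\})^p$.
\item[(iii)] If a curve $u$ has bounded format, then so has $\lozenge_a^bF\circ u$, and it can be computed with at most $c$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Hermite--Genocchi formula, a divided difference of order $k$ is an average of $\varphi_i^{(k)}/k!$ over convex combinations of its nodes. For $k\le p-1$ it is therefore Lipschitz in the nodes. Newton's form shows that $\pi_i(v)$ is Lipschitz in $(a,b,v)$ for bounded $v$, and (i) follows by induction on $i$.

For $v\in v_j(\B)$ we have
\[
\varphi_i(v)-\pi_i(v)=\bigl(\varphi_i[\xi_0,\dots,\xi_{p-2},v]-\varphi_i[\xi_0,\dots,\xi_{p-1}]\bigr)\prod_{k=0}^{p-2}(v-\xi_k),
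\]
which is at most $c\prod_{k=0}^{p-1}|v-\xi_k|$ in modulus. Denote the intermediate values of the model at $x$ by $\tilde v_i$. Then
\[
|\tilde v_i-v_i|\le|\pi_i(\tilde v_j)-\pi_i(v_j)|+|\pi_i(v_j)-\varphi_i(v_j)|
\le c|\tilde v_j-v_j|+c\,(\operatorname{diam}\{a,b,x\})^p .
\]
The other instructions are Lipschitz and unchanged, so induction gives (ii).

As for (iii), an affine instruction merges breakpoints, $\pi_i$ multiplies the degree by at most $p-1$, and an absolute value splits each nonzero piece at its roots.
\end{proof}

\section{Generalized trapezoidal rule of order $p$}

We parametrize a step by $I=[-\frac12,\frac12]$. Let $\ip\cdot\cdot$ and $\norm\cdot$ be the inner product and norm of $L^2(I)$, also for vector valued functions. Put
\[
\bar w=\int_Iw\dd t,\qquad (Aw)(t)=\tfrac12\int_I\operatorname{sgn}(t-s)\,w(s)\dd s .
\]
The operator $A$ is skew-adjoint, and $\norm{Aw}_\infty\le\frac12\norm w$. The curve $u=z+hAw$ has derivative $hw$ and end points $z\pm\frac h2\bar w$. We evaluate the model along it:
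\[
N(z,w)=\lozenge_{u(-1/2)}^{u(1/2)}F\circ u,\qquad u=z+hAw .
\]
Let $r=1+\max_\B|F|$ and $W=\{w\in L^2(I;\R^n):\norm w\le r\}$. We always assume $0<|h|\le\min(1,\rho/r)$, $z\in B_{2\rho}(x_0)$ and $w\in W$, so that $u$ stays in $\B$. Lemma \ref{model} gives
\begin{align}
\norm{N(z,w)-N(\tilde z,\tilde w)}&\le c\bigl(|z-\tilde z|+|h|\norm{w-\tilde w}\bigr),\label{N1}\\
\norm{N(z,w)-F(z+hAw)}&\le c\,(|h|\norm w)^p.\label{N2}
\end{align}
In particular, $N(z,\cdot)$ maps $W$ into itself for small $h$.

The shape of the velocity, including its kinks, is predicted from the midpoint $z$ by
\begin{equation}\label{pred}
g_0=0,\qquad g_{k+1}=N(z,g_k),\qquad g=g(z)=g_{p-1}.
\end{equation}
We would like to project onto the span of the polynomials and the components of $g$. The dimension of this space jumps when a kink enters the step, so we regularize. Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $p-2$, and let
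\[
\eps=|h|^{p-1},\qquad R=g-\Pi g,\qquad \Gamma=\int_IRR^\top\dd t\in\R^{n\times n}.
\]
For scalar $f\in L^2(I)$ define
\[
(P_gf)(t)=(\Pi f)(t)+R(t)^\top(\Gamma+\eps^2)^{-1}\int_IR(s)f(s)\dd s .
\]
On vector valued functions $P_g$ acts componentwise. We write $P(z)=P_{g(z)}$. The {\bf generalized trapezoidal rule of order $p$} is
\begin{equation}\label{rule}
\hx=\cx+h\bar w,\qquad w=P(\rx)N(\rx,w),\qquad \rx=\tfrac12(\cx+\hx).
\end{equation}
For $p=2$ the predictor $g=F(\rx)$ is constant, so $P(\rx)$ takes the mean value and $w$ is constant. Then \eqref{rule} reads
\[
\hx-\cx=h\int_I\lozenge_{\cx}^{\hx}F\bigl(\rx+t(\hx-\cx)\bigr)\dd t,
\]
which is the rule of \cite{GHRS17}.

The operator $P_g$ may vary with $g$ at a rate of order $1/\eps$. The next lemma shows that this is harmless on functions within distance $\mathcal O(\eps)$ of $g$.

\begin{lemma}\label{filter}
Let $f,g,\tilde g\in L^2(I;\R^n)$ be arbitrary. Then $P_g$ is self-adjoint, $0\le P_g\le1$, and $P_g$ fixes constants. Moreover,
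\begin{align}
\norm{g-P_gg}&\le\tfrac12\sqrt n\,\eps,\label{P1}\\
\norm{(P_g-P_{\tilde g})f}&\le\bigl(\eps^{-1}\norm{f-g}+2\sqrt n\bigr)\norm{g-\tilde g}.\label{P2}
\end{align}
\end{lemma}

\begin{proof}
Define $U:\R^n\to L^2(I)$ by $Ua=a^\top R$. Then $U^*U=\Gamma$ and $U^*\Pi=0$. The operator
\[
T=\eps^2(UU^*+\eps^2)^{-1}=1-U(\Gamma+\eps^2)^{-1}U^*
\]
is self-adjoint with $0\le T\le1$ and $T\Pi=\Pi T=\Pi$. Hence
\[
1-P_g=T-\Pi=(1-\Pi)T(1-\Pi),
\]
which proves the first assertions. The singular value decomposition of $U$ gives
\[
\norm{TU}\le\sup_{s\ge0}\frac{\eps^2s}{s^2+\eps^2}=\frac\eps2,\qquad \norm{U^*TU}\le\eps^2 .
\]
The $i$-th component of $g-P_gg$ is $TUe_i$, and \eqref{P1} follows.

Let $\tilde U,\tilde T$ belong to $\tilde g$ and put $\delta=U-\tilde U$, so that $\norm\delta\le\norm{g-\tilde g}$. By the resolvent identity,
\[
P_g-P_{\tilde g}=\tilde T-T=\eps^{-2}\,\tilde T\bigl(\delta U^*+\tilde U\delta^*\bigr)T .
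\]
Therefore $\norm{\tilde T-T}\le\norm\delta/\eps$ and $\norm{(\tilde T-T)U}\le\frac54\norm\delta$. Also $(\tilde T-T)\Pi=0$. Applying these three facts to the three terms of $f=(f-g)+R+\Pi g$ yields \eqref{P2}.
\end{proof}

\subsection*{Convergence results}

\begin{theorem}\label{main}
Let $F$ be of class $p\ge2$ on $D\supset B_{3\rho}(x_0)$. There are $\bar h,C>0$ such that the following holds for all $\cx\in B_\rho(x_0)$ and $0<|h|\le\bar h$.
\begin{enumerate}
\item[(i)] For each $z\in B_{2\rho}(x_0)$ the map $P(z)N(z,\cdot)$ has a unique fixed point $w(z)\in W$. With $G(z)=\bar w(z)$, the map $x\mapsto\cx+hG(\frac12(\cx+x))$ sends $B_\rho(\cx)$ into itself and has Lipschitz constant at most $C|h|<1$. Its fixed point $\hx$ and $w=w(\rx)$ solve \eqref{rule}.
\item[(ii)] The solution of \eqref{ivp} satisfies
\[
|\hx-x(h)|\le C|h|^{p+1}.
\]
The continuous output $q(t)=\cx+h\int_{-1/2}^tN(\rx,w)\dd s$ joins $\cx$ to $\hx$, and $|q(t)-x((t+\frac12)h)|\le C|h|^{p+1}$ on $I$.
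\item[(iii)] The iteration
\[
w_0=0,\qquad z_k=\cx+\tfrac h2\bar w_k,\qquad w_{k+1}=P(z_k)N(z_k,w_k)
\]
satisfies $\norm{w_k-w}\le r(C|h|)^k$. The iterates have bounded format, uniformly in $k$, and each iteration takes at most $C$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
We decrease $\bar h$ whenever a term $c|h|$ has to be absorbed.

\emph{The predictor.} By \eqref{N1} and induction on $k$, we have $\norm{g_{k+1}-g_k}\le r(c|h|)^k$, and $g_k$ is Lipschitz in $z$. Thus
\begin{equation}\label{gest}
\norm{N(z,g)-g}\le c\eps,\qquad\norm{g(z)-g(\tilde z)}\le c|z-\tilde z| .
\end{equation}

\emph{The fixed point.} Since $\norm{P(z)}\le1$, the map $P(z)N(z,\cdot)$ is a contraction of $W$. Let $w=w(z)$ be its fixed point and $f=N(z,w)$, so that $w=P(z)f$. From \eqref{N1}, \eqref{gest} and \eqref{P1} we get
\[
\norm{f-g}\le c|h|\norm{w-g}+c\eps,\qquad\norm{w-g}\le\norm{f-g}+c\eps .
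\]
Consequently
\begin{equation}\label{close}
\norm{f-g}\le c\eps,\qquad\norm{f-w}\le c\eps .
\end{equation}
Now \eqref{P2} and \eqref{gest} give $\norm{(P(\tilde z)-P(z))f}\le c|\tilde z-z|$. For all $\tilde z\in B_{2\rho}(x_0)$ and $\tilde w\in W$ it follows that
\begin{align}
\norm{P(\tilde z)N(\tilde z,\tilde w)-w(z)}
&\le\norm{N(\tilde z,\tilde w)-f}+\norm{(P(\tilde z)-P(z))f}\notag\\
&\le c\bigl(|\tilde z-z|+|h|\norm{\tilde w-w(z)}\bigr).\label{key}
\end{align}
The choice $\tilde w=w(\tilde z)$ shows that $w(\cdot)$, and hence $G$, has Lipschitz constant at most $c$. Since $|hG|\le|h|r\le\rho$, Banach's theorem proves (i).

\emph{The error.} Let $z=\rx$, $u=\rx+hAw$ and $y(t)=x((t+\frac12)h)$. Both curves start at $\cx$ and stay in $\B$. We have
\[
(u-y)'=h\bigl[(w-f)+(f-F(u))+(F(u)-F(y))\bigr].
\]
By \eqref{close} and \eqref{N2}, this implies $\norm{u-y}_\infty\le c|h|^p+c|h|\norm{u-y}_\infty$, and so $\norm{u-y}_\infty\le c|h|^p$. Using \eqref{N2} again, we find $\norm{f-F(y)}\le c|h|^p$. Integration gives $\norm{q-y}_\infty\le c|h|^{p+1}$. As $P(\rx)$ is self-adjoint and fixes constants, $\bar f=\bar w$. Hence $q(\frac12)=\hx$, which proves (ii).

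\emph{The iteration.} We have $|z_k-\rx|\le\frac12|h|\norm{w_k-w}$. So \eqref{key} yields $\norm{w_{k+1}-w}\le c|h|\norm{w_k-w}$. By Lemma \ref{model}(iii), the predictor has bounded format and cost. Each component of $w_{k+1}$ is a linear combination of polynomials of degree at most $p-2$ and components of $g(z_k)$. Its format is therefore bounded independently of $k$. Applying $P(z_k)$ requires only integrals of piecewise polynomials and the solution of $n\times n$ linear systems.
\end{proof}

By (iii), $p$ iterations already give the local error $\mathcal O(h^{p+1})$. Suppose the solution exists in $D$ on $[0,\bar t\,]$. Finitely many balls cover a neighborhood of it, and the exact flow is Lipschitz there. Summing the transported local errors shows that the global error is $\mathcal O(h^p)$.

\section{Properties of the presented methods}

The statements of this section refer to the exact solution of the implicit equations.

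\begin{proposition}\label{sym}
The rule \eqref{rule} is symmetric: $G$ does not change when $h$ is replaced by $-h$. If the procedure for $F$ contains only affine instructions, the equations \eqref{rule} are those of Gauss collocation with $p-1$ stages, which is A-stable.
\end{proposition}

\begin{proof}
Let $(\vartheta w)(t)=w(-t)$. Then $A\vartheta=-\vartheta A$, so $z-hA\vartheta w=\vartheta(z+hAw)$. The model is symmetric in its two base points. Indicating the step size by an index, we obtain $N_{-h}(z,\vartheta w)=\vartheta N_h(z,w)$. Reversing $h$ therefore replaces $g$ by $\vartheta g$, $P(z)$ by $\vartheta P(z)\vartheta$, and $w(z)$ by $\vartheta w(z)$. The mean of $w(z)$ is unchanged.

In the affine case $g$ is a polynomial of degree at most $p-2$, so $R=0$ and $P=\Pi$. Then $u$ has degree at most $p-1$, and $u'-hF(u)$ is orthogonal to all polynomials of degree at most $p-2$. Equivalently, it vanishes at the $p-1$ Gauss points.
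\end{proof}

\subsection*{Energy Preservation}

Let $F=S\nabla H$, where $S$ is a constant matrix, $H\in C^1(D)$, and $\nabla H$ is of class $p$. We evaluate $F$ by computing $\nabla H$ and multiplying by $S$. Then $N=S\gamma$, where $\gamma=\gamma(z,w)$ is the model of $\nabla H$ along $u=z+hAw$. Define
\[
N^H=S\gamma^H,\qquad
\gamma^H=\gamma+\Bigl(\frac{H(u(\frac12))-H(u(-\frac12))}{h}-\ip\gamma w\Bigr)\frac{w}{\norm w^2},
\]
with $\gamma^H=\gamma$ for $w=0$. Evaluations of $H$ now count as operations.

\begin{theorem}\label{energy}
Theorem \ref{main} and the symmetry of the rule remain valid if $N$ is replaced by $N^H$ throughout. The resulting rule satisfies $H(\hx)=H(\cx)$ if $S$ is skew-symmetric. It satisfies $H(\hx)\le H(\cx)$ if $h>0$ and $S+S^\top$ is negative semidefinite. If $\nabla H$ is piecewise linear, or piecewise polynomial and $p\ge3$, then $N^H=N$.
\end{theorem}

\begin{proof}
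Let $Q_w$ be the orthogonal projection of $L^2(I;\R^n)$ onto the span of $w$, and put $e=\nabla H(u)-\gamma$. By the chain rule,
\[
H(u(\tfrac12))-H(u(-\tfrac12))=h\ip{\nabla H(u)}w .
\]
Thus $\gamma^H=\gamma+Q_we$. If the model is exact, then $e=0$, which proves the last assertion.

By Lemma \ref{model}, $e$ obeys the Lipschitz bound in \eqref{N1}, and $\norm e\le c(|h|\norm w)^p$. So $N^H$ satisfies \eqref{N2}. For $w\ne0$ we have $\norm{Q_w-Q_{\tilde w}}\le\norm{w-\tilde w}/\norm w$, because the left side is the sine of the angle between the two lines, or $1$ if $\tilde w=0$. For $w=0$ we have $e=0$. In both cases
\[
\norm{Q_we-Q_{\tilde w}\tilde e}\le\norm{e-\tilde e}+c|h|^pr^{p-1}\norm{w-\tilde w},
\]
so $N^H$ satisfies \eqref{N1}. The correction is a multiple of $w$. It preserves bounded format and commutes with the reflection in Proposition \ref{sym}. The proofs of Theorem \ref{main} and of symmetry used no other properties of $N$.

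At the solution, $u$ joins $\cx$ to $\hx$, and $w=PS\gamma^H$ with $P=P(\rx)\ge0$. Since $P$ acts componentwise, it commutes with $S$. Hence
\[
H(\hx)-H(\cx)=h\ip{\nabla H(u)}w=h\ip{\gamma^H}w=h\ip{P^{1/2}\gamma^H}{SP^{1/2}\gamma^H},
\]
and the claims on $H$ follow.
\end{proof}

No lower bound on $|\nabla H|$ is needed, so the result is uniform near equilibria.

\subsection*{Symplectic Integration}

Let $F=J\nabla H$ be piecewise polynomial, where $J$ is the canonical symplectic matrix. A symplectic rule can be obtained from a generating function, but this has to be differentiated. We therefore smooth the predictor, and only the predictor, on the scale $\eps=|h|^{p-1}$. Let $F_\eps$ arise from the procedure for $F$ by replacing $|v|$ with $(v^2+\eps^2)/(2\eps)$ whenever $|v|\le\eps$. In place of \eqref{pred} put
\[
g_0=0,\qquad g_{k+1}=F_\eps(z+hAg_k),\qquad g=g_{p-1},\qquad u=z+hAg,
\]
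and consider
\begin{equation}\label{srule}
H_h(z)=\int_IH(u)\dd t-\frac h2\ip g{JAg},\qquad \hx=\cx+hJ\nabla H_h(\rx).
\end{equation}

\begin{theorem}\label{sympl}
Let $p\ge2$ and let $F=J\nabla H$ be piecewise polynomial. There are $\bar h,C>0$ such that the following holds for $0<|h|\le\bar h$ and $\cx\in B_\rho(x_0)$. The gradient $\nabla H_h$ has Lipschitz constant at most $C$ on $B_{2\rho}(x_0)$ and can be evaluated with at most $C$ operations. The equation for $\hx$ in \eqref{srule} defines a contraction of $B_\rho(\cx)$, and
\[
|\hx-x(h)|\le C|h|^{p+1}.
\]
The rule is symmetric. The map $\cx\mapsto\hx$ is bi-Lipschitz, and its Jacobian is symplectic almost everywhere.
\end{theorem}

\begin{proof}
The smoothed absolute value differs from $|v|$ by at most $\eps/2$. Its derivative is bounded by $1$ and has Lipschitz constant $1/\eps$. Induction along the procedure shows that on $\B$
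\[
|F_\eps-F|\le c\eps,\qquad|F_\eps'|\le c,\qquad\operatorname{Lip}(F_\eps')\le c/\eps .
\]
For small $h$ we thus have $\norm{g_k}_\infty\le r$. The derivatives with respect to $z_i$ obey
\[
\partial_ig_{k+1}=F_\eps'(z+hAg_k)\,(e_i+hA\partial_ig_k).
\]
By induction, $\partial_ig$ is bounded by $c$ and has Lipschitz constant $c/\eps$ in $z$, both in the maximum norm. The defect
\[
d=F(u)-g=(F-F_\eps)(u)+(g_p-g_{p-1})
\]
satisfies $\norm d_\infty\le c\eps$, as in \eqref{gest}. Its first expression shows that it has Lipschitz constant $c$ in $z$.

The operator $JA$ is self-adjoint, and $\nabla H=J^\top F$. Differentiating \eqref{srule} gives
\[
\nabla H_h(z)=\int_I\nabla H(u)\dd t+s(z),\qquad s_i(z)=h\ip d{JA\partial_ig}.
\]
Here $|s|\le c|h|\eps=c|h|^p$, and
\[
\operatorname{Lip}(s)\le c|h|\,(1+\eps\cdot\eps^{-1})=2c|h| .
\]
So $\nabla H_h$ is bounded and Lipschitz uniformly in $h$, and the contraction property follows. All integrands in the formula for $\nabla H_h$ are piecewise polynomials of bounded format, computed as in Lemma \ref{model}(iii).

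At $z=\rx$ let $w=F(u)+Js$ and $\tilde u=\rx+hAw$. Then $\bar w=J\nabla H_h(\rx)$, so $\tilde u$ joins $\cx$ to $\hx$. From $w-g=d+Js$ we get $\norm{\tilde u-u}_\infty\le c|h|^p$, and hence $\norm{w-F(\tilde u)}_\infty\le c|h|^p$. Since $\tilde u'=hw$, Gronwall's inequality gives the error bound.

Reversing $h$ replaces $g$ and $u$ by $\vartheta g$ and $\vartheta u$. As $A\vartheta=-\vartheta A$, we have $H_{-h}=H_h$, and the rule is symmetric.

Finally, $\cx$ and $\hx$ are the images of $\rx$ under the bi-Lipschitz maps $z\mapsto z\mp\frac h2J\nabla H_h(z)$. These maps and their inverses preserve null sets. Almost everywhere $\nabla H_h$ has a derivative $\Sigma$, which is symmetric. There the Jacobian of $\cx\mapsto\hx$ equals $(1+\frac h2J\Sigma)(1-\frac h2J\Sigma)^{-1}$. This is the Cayley transform of a Hamiltonian matrix, and so it is symplectic.
\end{proof}

\section{Discontinuous Right Hand Sides}

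We now consider
\begin{equation}\label{incl}
\dot x=F(x)-M(x)\lambda,\qquad\lambda\in\partial\psi(x),\qquad x(0)=\cx\in K .
\end{equation}
Here $F$ and $M$ are of class $p$ on $D$, and each $M(x)\in\R^{n\times n}$ is symmetric positive definite. The function $\psi$ is convex and polyhedral: it equals $\max_i(a_i^\top x+\alpha_i)$, a finite maximum, on a nonempty closed polyhedron $K$, and $+\infty$ elsewhere. A solution is a Lipschitz curve that satisfies \eqref{incl} almost everywhere.

Curved switching surfaces are included. Consider
\begin{equation}\label{curved}
\dot x=f(x)-B(x)\lambda,\qquad\lambda\in\partial\chi(\sigma(x)),
\end{equation}
where $\chi$ is convex and polyhedral, $\sigma\in C^1$, the functions $f,B,\sigma'$ are of class $p$, and $\Lambda=\sigma'B$ is symmetric positive definite. Appending $y=\sigma(x)$ to the state gives \eqref{incl} with
\[
F=\begin{pmatrix}f\\ \sigma'f\end{pmatrix},\qquad
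M=\begin{pmatrix}1+B\Lambda^{-1}B^\top&B\\B^\top&\Lambda\end{pmatrix},\qquad\psi(x,y)=\chi(y).
\]
The choice $\chi(y)=\sum|y_i|$ describes dry friction at several contacts. The indicator function of an orthant describes unilateral constraints.

In this section a step $h>0$ is parametrized by $[0,1]$, and norms refer to that interval. Let $\tilde F=\lozenge_{\cx}^{\cx}F$, $\tilde M=\lozenge_{\cx}^{\cx}M$ and $M_0=M(\cx)$. Starting from $u_0\equiv\cx$ and $\lambda_0=0$, define
\begin{equation}\label{sweep}
\begin{aligned}
b_k&=\tilde F(u_k)-\bigl(\tilde M(u_k)-M_0\bigr)\lambda_k,\\
u_{k+1}'&=h\,(b_k-M_0\lambda_{k+1}),\qquad\lambda_{k+1}\in\partial\psi(u_{k+1}),\qquad u_{k+1}(0)=\cx .
\end{aligned}
\end{equation}
The new point is $\hx=u_p(1)$.

\begin{theorem}\label{disc}
Under the above assumptions, with $B_{3\rho}(x_0)\subset D$, there are $\bar h,C>0$ such that the following holds for all $\cx\in K\cap B_\rho(x_0)$ and $0<h\le\bar h$. Problem \eqref{incl} has a unique solution on $[0,\bar h]$. The curve $u_p$ lies in $K$, has bounded format, can be computed with at most $C$ operations, and satisfies
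\[
\max_{0\le t\le1}|u_p(t)-x(ht)|\le Ch^{p+1}.
\]
If the solution exists in $D$ on $[0,\bar t\,]$, the global error on that interval is $\mathcal O(h^p)$.
\end{theorem}

We need two lemmas. The first shows that each sweep in \eqref{sweep} can be carried out exactly. It is a bound on the number of switches of the kind studied under the name non-Zenoness, see e.g.\ \cite{She14}. We use it only as a tool and prove the version we need.

For $y\in K$, the set $\partial\psi(y)$ is the convex hull of the active $a_i$ plus the normal cone of $K$ at $y$. Only finitely many such polyhedra occur. Let $\kappa$ be the total number of their nonempty faces.

\begin{lemma}\label{frozen}
Let $M_0$ be symmetric positive definite, $h>0$, and $b$ a vector polynomial of degree at most $m$ on a compact interval. For every initial value in $K$, the problem $y'=h(b-M_0\lambda)$, $\lambda\in\partial\psi(y)$, has a unique solution. The multiplier $\lambda$ is piecewise polynomial of degree at most $m$, with at most $\kappa(1+2m\kappa^2)$ pieces. It satisfies $|\lambda|\le c(1+|b|)$, where $c$ depends only on $\psi$ and on bounds for $M_0$ and $M_0^{-1}$. The number of operations needed to compute it is bounded in terms of $\psi$ and $m$.
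\end{lemma}

\begin{proof}
For the Euclidean structure $|a|_*^2=a^\top M_0^{-1}a$, the operator $M_0\partial\psi$ is the subdifferential of $\psi$, and so it is maximal monotone. We use the following facts from \cite[Chapter III]{Bre73} on such evolution equations with Lipschitz forcing. There is a unique Lipschitz solution, and it stays in $K$. Its right derivative $hv(t)$ exists at every $t$ before the final time, and $v(t)$ is the element of least norm in $b(t)-M_0\partial\psi(y(t))$. Moreover,
\begin{equation}\label{speed}
|v(t)|_*\le|v(s)|_*+L(t-s)\qquad\text{for }s\le t,
\end{equation}
where $L$ is the Lipschitz constant of $b$ for $|\cdot|_*$. Comparison with an active $a_i$ gives $|v|_*\le|b-M_0a_i|_*$. This proves the bound on $\lambda=M_0^{-1}(b-v)$.

The point of a polyhedron nearest to $b(t)$ lies in the relative interior of some face. It is thus the orthogonal projection of $b(t)$ onto the affine hull of that face. So $v(t)$ always equals one of $\nu_1(t),\dots,\nu_\kappa(t)$, where the $\nu_j$ are polynomials of degree at most $m$, one for each face.

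Cut the time interval at the zeros of all those differences $|\nu_i|_*^2-|\nu_j|_*^2$ and $\nu_i-\nu_j$ that do not vanish identically. There are at most $2m\kappa^2$ cuts. On an open interval between cuts, the distinct functions among the $|\nu_j|_*$ are strictly ordered, say $s_1<s_2<\cdots$. Define $\ell(t)$ by $|v(t)|_*=s_{\ell(t)}(t)$.

On compact subintervals the $s_j$ are uniformly continuous and separated by a positive gap. By \eqref{speed}, $\ell(t)\le\ell(s)$ whenever $s<t$ are close enough. Hence $\ell$ is nonincreasing, and the interval splits into at most $\kappa$ intervals on which $\ell$ is constant.

In the interior of one of these, $|v|_*$ is continuous. If $t_k\to t$ there, every limit point of $v(t_k)$ has norm $|v(t)|_*$. It also lies in $b(t)-M_0\partial\psi(y(t))$, since $\partial\psi$ has a closed graph. The element of least norm is unique, so $v$ is continuous. As the graphs of the $\nu_j$ are disjoint or identical there, $v$ equals a single $\nu_j$. This proves the bound on the number of pieces.

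To continue the solution from a time $s$, form the $\kappa$ candidates $y(s)+h\int_s^t\nu_j$. The graph of $\partial\psi$ is a finite union of polyhedra. The time up to which a candidate solves the inclusion is therefore determined by the signs of boundedly many polynomials of degree at most $m+1$. Take the candidate that is valid longest. By uniqueness it is the solution, and it reaches at least the end of the current piece. So the number of rounds is at most the number of pieces.
\end{proof}

\begin{lemma}\label{stab}
Let $x$ and $u$ be Lipschitz curves on $[0,\bar t\,]$ in a compact subset of $D$. Suppose that $x$ solves \eqref{incl}, and that $\dot u=F(u)-M(u)\mu+d$ with $\mu\in\partial\psi(u)$ and $d$ integrable. Then
\[
\max|u-x|\le c'\Bigl(|u(0)-x(0)|+\int_0^{\bar t}|d|\dd t\Bigr),
\]
where $c'$ depends only on $F$, $M$, the compact set, and upper bounds for $\bar t$, $|\dot x|$ and $|\mu|$.
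\end{lemma}

\begin{proof}
Let $e=u-x$ and $V=e^\top M(x)^{-1}e$. Then
\[
\dot e=F(u)-F(x)-(M(u)-M(x))\mu-M(x)(\mu-\lambda)+d .
\]
The matrix $M(x(t))^{-1}$ is symmetric and Lipschitz in $t$. Hence
\[
\dot V\le c'V+c'\sqrt V\,|d|-2e^\top(\mu-\lambda).
\]
By monotonicity $e^\top(\mu-\lambda)\ge0$. Apply Gronwall's inequality to $\sqrt{V+\eta}$ and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{disc}]
We first analyze \eqref{sweep} for any starting point in $K\cap B_{2\rho}(x_0)$. Apply Lemma \ref{frozen} on each piece of $b_k$, and use Lemma \ref{model}. By induction on $k\le p$, for small $h$ the functions $u_k,\lambda_k,b_k$ have bounded format and cost, $u_k$ lies in $K\cap\B$, and
\[
\norm{\lambda_k}_\infty+\norm{b_k}_\infty\le c,\qquad\norm{u_k'}_\infty\le ch .
\]
In particular $\norm{\tilde M(u_k)-M_0}_\infty\le ch$.

Let $\delta_k=\norm{b_k-b_{k-1}}_{L^1}$. The bounds just obtained give $\delta_1\le ch$. For $1\le k<p$, monotonicity in the norm $|\cdot|_*$ gives
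\[
\norm{u_{k+1}-u_k}_\infty\le ch\,\delta_k .
\]
We also need to control the multipliers. Each component of $u_{k+1}-u_k$ is continuous and has bounded format, so it consists of at most $c$ monotone sections. Its total variation is therefore at most $c$ times its maximum norm, however short the pieces are. Thus $\norm{u_{k+1}'-u_k'}_{L^1}\le ch\,\delta_k$. From
\[
M_0(\lambda_{k+1}-\lambda_k)=b_k-b_{k-1}-h^{-1}(u_{k+1}'-u_k')
\]
we obtain $\norm{\lambda_{k+1}-\lambda_k}_{L^1}\le c\,\delta_k$. Now
\begin{align*}
b_{k+1}-b_k={}&\tilde F(u_{k+1})-\tilde F(u_k)-\bigl(\tilde M(u_{k+1})-\tilde M(u_k)\bigr)\lambda_k\\
&-\bigl(\tilde M(u_{k+1})-M_0\bigr)(\lambda_{k+1}-\lambda_k)
\end{align*}
shows that $\delta_{k+1}\le ch\,\delta_k$. Hence $\delta_p\le ch^p$. By \eqref{sweep},
\[
h^{-1}u_p'=\tilde F(u_p)-\tilde M(u_p)\lambda_p-(b_p-b_{p-1}),
\]
and Lemma \ref{model}(ii) turns this into
\begin{equation}\label{resid}
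h^{-1}u_p'=F(u_p)-M(u_p)\lambda_p+d,\qquad\norm d_{L^1}\le ch^p .
\end{equation}
In the original time scale, the defect of one step has integral at most $ch^{p+1}$.

Next let $\cx\in K\cap B_\rho(x_0)$, and concatenate steps of size $\bar h/j$ on $[0,\bar h]$. These curves have speed at most $c$, so they stay in $B_{2\rho}(x_0)$ if $\bar h$ is small. Their multipliers are bounded, and their defects tend to zero in $L^1$ as $j\to\infty$. Along a subsequence the curves converge uniformly and the multipliers converge weakly in $L^2$. The extension of $\partial\psi$ to $L^2$ is maximal monotone, so its graph is closed under such limits \cite[Chapter II]{Bre73}. The limit thus solves \eqref{incl} and has $|\dot x|\le c$. Every solution has a bounded multiplier $M^{-1}(F-\dot x)$, so Lemma \ref{stab} gives uniqueness.

The local error bound follows from \eqref{resid} and Lemma \ref{stab}. For the global bound, take a compact neighborhood of the solution in $D$, on which the constants can be chosen uniformly. As long as the concatenated steps stay in it, their total defect is $\mathcal O(h^p)$, and so is their error by Lemma \ref{stab}. For small $h$ they therefore never leave it.
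\end{proof}

\section{Examples}

The following examples are analytical. Each shows that a hypothesis cannot simply be dropped.

\subsection*{Point Evaluations}
Access to the evaluation procedure is essential. Consider a deterministic method that sees only $m$ values of $F$ per step, and apply it to $F=(1,0)$ with $\cx=0$. Some open interval $(a-\delta,a+\delta)\subset(0,h)$ with $\delta=h/(2m+2)$ contains no first coordinate of a sample point. The method then returns the same result for the piecewise polynomial field
\[
F(x)=\bigl(1,\ \max(0,\delta^2-(x_1-a)^2)\bigr).
\]
The two exact solutions differ by $\frac43\delta^3$ at time $h$. So no such method has a local error $o(h^3)$ uniformly on this family. Theorem \ref{main} does apply uniformly, as one sees by treating $a$ and $\delta$ as constant state variables.

\subsection*{A Nonsymmetric Matrix}
We use a simple observation. Suppose a continuous function $\xi$ on $[0,1]$ is not a polynomial on any of $k$ disjoint closed intervals. A function with at most $k$ polynomial pieces is a polynomial on one of these intervals. So $\xi$ has positive uniform distance from the set of such functions of any given degree.

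Now take Filippov's spiral \cite{Fil88}, that is, \eqref{incl} with
\[
F=0,\qquad\psi(x)=|x_1|+|x_2|,\qquad M=\begin{pmatrix}1&-2\\2&1\end{pmatrix}.
\]
The symmetric part of $M$ is the identity. From $(2h,0)$ the solution moves with velocity $(-3,-1)$ to $(0,-\frac23h)$. This pattern repeats in every quadrant, scaled by $\frac13$, and the origin is reached at time $h$. Thus $x(ht)=h\xi(t)$ for a fixed curve $\xi$ with infinitely many corners. Every approximation of bounded format has a uniform error of at least a positive multiple of $h$. Theorem \ref{disc} therefore needs the symmetry of $M$.

\subsection*{A Degenerate Surface}
In \eqref{curved} take $n=4$ and
\[
f=(1,0,0,0)^\top,\quad B=(0,0,x_1,x_2)^\top,\quad\sigma=x_1x_3+x_2x_4,\quad\chi=|\cdot| .
\]
Then $\Lambda=x_1^2+x_2^2$ is only semidefinite. Differentiation confirms that
\[
x(t)=\Bigl(t,\ h,\ \frac{h^3}{\sqrt{t^2+h^2}},\ \frac{-h^2t}{\sqrt{t^2+h^2}}\Bigr),\qquad
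\lambda(t)=\frac{h^3}{(t^2+h^2)^{3/2}}\in(0,1]
\]
is a solution that slides on $\sigma=0$. Its initial value tends to the origin as $h\to0$, and $x_3(ht)=h^2(1+t^2)^{-1/2}$. Every approximation of bounded format has a uniform error of at least a positive multiple of $h^2$. So definiteness of $\Lambda$ cannot be weakened to semidefiniteness.

\section{Final Remarks}

Symmetry and energy conservation, which are lost under extrapolation in \cite{GHRS17}, are compatible with every order for sufficiently smooth elementary functions. Every order is also attainable for the discontinuous systems \eqref{incl}. Event driven methods still cover some nondegenerate problems outside this class.

The results are asymptotic and assume exact arithmetic, and we report no numerical experiments. The bounds on the format can be exponential in $p$ and in the length of the procedure, although for piecewise linear $F$ the curves in \eqref{rule} have degree below $p$. The effect of rounding on $\Gamma+\eps^2$ and on the polynomial roots remains to be studied, as do step size bounds for stiff nonlinear problems. We have proved Theorem \ref{sympl} only for piecewise polynomial fields. Its extension to all Hamiltonian fields of class $p$ is left open.

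\begin{thebibliography}{GHRS17}

\bibitem[Bre73]{Bre73} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem[Fil88]{Fil88} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem[GHRS17]{GHRS17} A.~Griewank, R.~Hasenfelder, M.~Radons, and T.~Streubel. Integrating Lipschitzian dynamical systems using piecewise algorithmic differentiation. arXiv:1701.00745, 2017.

\bibitem[Gon96]{Gon96} O.~Gonzalez. Time integration and discrete Hamiltonian systems. \emph{J. Nonlinear Sci.}, 6, 1996.

\bibitem[Gri13]{Gri13} A.~Griewank. On stable piecewise linearization and generalized algorithmic differentiation. \emph{Optim. Methods Softw.}, 28, 2013.

\bibitem[GSL$^+$18]{GSL18} A.~Griewank, T.~Streubel, L.~Lehmann, M.~Radons, and R.~Hasenfelder. Piecewise linear secant approximation via algorithmic piecewise differentiation. \emph{Optim. Methods Softw.}, 33, 2018.

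\bibitem[Hai10]{Hai10} E.~Hairer. Energy-preserving variant of collocation methods. \emph{J. Numer. Anal. Ind. Appl. Math.}, 5, 2010.

\bibitem[HLW06]{HLW06} E.~Hairer, C.~Lubich, and G.~Wanner. \emph{Geometric Numerical Integration}. Springer, second edition, 2006.

\bibitem[HWW21]{HWW21} A.~N. Hirani, A.~T.~S. Wan, and N.~Wojtalewicz. Conservative integrators for piecewise smooth systems with transversal dynamics. arXiv:2106.07484, 2021.

\bibitem[LW16]{LW16} Y.-W. Li and X.~Wu. Functionally fitted energy-preserving methods for solving oscillatory nonlinear Hamiltonian systems. \emph{SIAM J. Numer. Anal.}, 54, 2016.

\bibitem[Man78]{Man78} R.~Mannshardt. One-step methods of any order for ordinary differential equations with discontinuous right-hand sides. \emph{Numer. Math.}, 31, 1978.

\bibitem[NSAD22]{NSAD22} A.~Nurkanovi\'c, M.~Sperl, S.~Albrecht, and M.~Diehl. Finite elements with switch detection for direct optimal control of nonsmooth systems. arXiv:2205.05337, 2022.

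\bibitem[QM08]{QM08} G.~R.~W. Quispel and D.~I. McLaren. A new class of energy-preserving numerical integration methods. \emph{J. Phys. A}, 41, 2008.

\bibitem[She14]{She14} J.~Shen. Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. \emph{SIAM J. Optim.}, 24:2023--2056, 2014.

\bibitem[Ste90]{Ste90} D.~Stewart. A high accuracy method for solving ODEs with discontinuous right-hand side. \emph{Numer. Math.}, 58:299--328, 1990.

\bibitem[STG20]{STG20} T.~Streubel, C.~Tischendorf, and A.~Griewank. Piecewise polynomial Taylor expansions -- the generalization of Fa\`a di Bruno's formula. In \emph{Modeling, Simulation and Optimization of Complex Processes HPSC 2018}, pages 63--82. Springer, 2020.

\bibitem[TJ21]{TJ21} M.~Tao and S.~Jin. Accurate and efficient simulations of Hamiltonian mechanical systems with discontinuous potentials. arXiv:2101.11018, 2021.

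\end{thebibliography}

\end{document}
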